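# Superlinear Prototype Lower Bounds for $k$-NN Classification with Unrestricted $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We exhibit a polynomial-time Boolean function of $n$ variables for which every $k$-NN classifier needs $\widetilde\Omega(n^{3/2})$ prototypes, however $k$ and the prototypes are chosen. The best earlier bound for unrestricted $k$ was linear. Our bound holds on average, and in that form it is tight up to logarithmic factors: smaller classifiers do essentially no better than a constant, while $\widetilde O(n^{3/2})$ prototypes give error $1/n$. We also obtain correlation bounds of $2^{-n^{\Omega(\eta)}}$ for two-layer threshold and ReLU networks with $n^{3/2-\eta}$ hidden units.

## 1 Introduction

A $k$-nearest neighbor ($k$-NN) classifier stores $m$ labeled points, called prototypes, and labels a query by a vote among the $k$ closest ones. Condensing and prototype learning methods try to make $m$ small, so it is natural to ask which targets force it to be large. A counting argument shows that most targets on $n$ binary features need exponentially many prototypes. Yet when $k$ may be chosen freely, no explicit target has, to our knowledge, been shown to need more than linearly many.

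The problem of proving such lower bounds was raised by Hajnal, Liu and Turán (2022). DiCicco, Podolskii and Reichman (2024) solved it for $k\le n^{1-\epsilon}$. They also showed that large $k$ behaves differently, since it can reduce the number of prototypes exponentially.

We prove the first superlinear lower bound that holds for all $k$. Our target tests whether a sum of $O(n)$ monomials is divisible by three, and it requires $\Omega(n^{3/2}/\log^{15}n)$ prototypes. The prototypes may have arbitrary real coordinates and arbitrary real vote weights.

We then show that $3/2$ is the correct exponent for approximating this target. The best achievable error falls from about $1/3$, the error of a constant, to $1/n$ as the number of prototypes crosses a polylogarithmic window around $n^{3/2}$. Finally, we apply the lower bound to two-layer networks and to ensembles.

## 2 Related Works and Contributions

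### 2.1 Nearest Neighbor Complexity

Hajnal, Liu and Turán (2022) show that inner product modulo two needs exponentially many prototypes for $k=1$ and linearly many for every $k$. Kilic, Sima and Bruck (2023) study the number and precision of prototypes for symmetric functions. Anthony (2026) bounds the number of labelings realizable with $m$ prototypes, uniformly in $k$.

The closest work is DiCicco, Podolskii and Reichman (2024). Besides their exponential bounds for $k\le n^{1-\epsilon}$, they show that a superpolynomial bound for unrestricted $k$ would require a breakthrough in circuit complexity. We do not obtain a superpolynomial bound. We raise the exponent from $1$ to $3/2$, which is where the circuit barrier begins (Remark 4).

### 2.2 Two-Layer Networks

Kane and Williams (2016) prove that depth-two threshold circuits need $\Omega(\gamma^3n^{3/2}/\log^3n)$ gates to predict the function of Andreev (1987) with advantage $\gamma$. We follow their outline: part of the input specifies a random function, and a random restriction of the rest shortens the description of the classifier. Their restriction lemma does not suffice for $k$-NN, for a reason explained in Section 3.

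Our replacement has a very small failure probability, as do the restriction lemmas of Komargodski and Raz (2013) for formulas. It therefore gives correlation $2^{-n^{\Omega(1)}}$ against nearly $n^{3/2}$ gates. Chen, Santhanam and Srinivasan (2016) obtain such correlation bounds for threshold circuits with a slightly superlinear number of *wires*.

### 2.3 Geometric Tools

O'Neil (1971) shows that a hyperplane cuts an $O(n^{-1/2})$ fraction of the edges of the $n$-cube. Our main geometric step extends this to affine subspaces of codimension $D$ and faces of dimension $D$. Its proof iterates a degree count similar to the one Kane (2014) uses for intersections of halfspaces.

Several other steps use known techniques. The comparison with a lazy random walk goes back to Halász (1977) and Kahn, Komlós and Szemerédi (1995). The sampling step is an $\epsilon$-net argument (Haussler and Welzl 1987), and simplices are used to locate points in arrangements by Meiser (1993). Jiang (2019) controls noise averages over all $k$-NN sets by counting the sets through a hyperplane arrangement and taking a union bound. We control averages of our target over a larger family of sets in the same way.

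## 3 $k$-NN Lower Bound

Inputs are uniform on $\{\pm1\}^n$, and $|\cdot|$ denotes the Euclidean norm of a vector. The lower bound applies to the following class, which contains the usual $k$-NN classifiers.

**Definition 1 (Rules).** A *rule of size $m$* consists of an integer $k\in[m]$, affine *scores* $\ell_1,\dots,\ell_m$ and affine *votes* $v_1,\dots,v_m$. Let $N_k(x)$ be the $k$ indices with the smallest scores at $x$, with ties broken by index. The rule outputs
$$h(x):=1\Big[\sum_{j\in N_k(x)}v_j(x)\ge0\Big].$$
The rule is *Euclidean* if $\ell_j(x)=|x-p_j|^2$ for distinct prototypes $p_j\in\mathbb R^n$, each $v_j$ is a constant label $\pm1$, and the $k$-th and $(k+1)$-th scores never tie. We write $\mathrm{kNN}(f)$ for the least size of a Euclidean rule computing $f$, over all $k$.

**Remark 1.** Squared distances are affine on the cube because $|x|^2=n$. Rules also cover $\ell_p$ distances for $p<\infty$, Mahalanobis distances, and feature weights that vary with the prototype.

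The target has a parameter $D$, which sets the strength of the correlation bound.

**Definition 2 (The Target).** Let $D$ be an integer with $\log_2n\le D\le n^{1/30}$. Put $L:=112D^2$, and let $B=2^\lambda$ be the largest power of two with $LB\le n/3$. Put $b:=L\lambda$ and $q:=\lfloor n/(2b)\rfloor$. The input consists of:

- $LB$ coefficient variables $\theta_{t,U}$, for $t\in[L]$ and $U\subseteq[\lambda]$;
- $b$ blocks of $q$ variables each, indexed by $(t,a)\in[L]\times[\lambda]$;
- the remaining variables, at least one, which are unused.

Let $z_{t,a}$ be the product of the variables in block $(t,a)$. Define
$$\Sigma(\theta,z):=\sum_{t=1}^L\sum_{U\subseteq[\lambda]}\theta_{t,U}\prod_{a\in U}z_{t,a},\qquad F_{n,D}:=1[\Sigma\equiv0 \bmod 3].$$

This function is computable in polynomial time. Informally, our main result says that it equals $1$ on a third of the inputs and is nearly independent of the output of any small rule.

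The proof fixes all but one variable in each block at random. A given comparison between two scores then remains undecided with probability roughly $n^{-1/2}$. There are about $m^2$ comparisons, too many for this fact to help directly. Only the comparisons with the $k$-th neighbor matter, but that neighbor depends on the input. We therefore need a statement that holds for all $m$ candidates at once, and so fails with probability well below $1/m$.

Simply counting undecided comparisons cannot give such a statement, because nearly identical comparisons tend to survive together. We show that low-dimensional dependence of this kind is the only obstacle. With high probability, all but roughly $m/\sqrt n$ of the relevant comparisons are decided by a projection of the free variables onto fewer than $D$ dimensions.

**Theorem 1 ($k$-NN Lower Bound).** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $F=F_{n,D}$. Every rule $h$ of size $m\le c\,n^{3/2}/D^{15}$ satisfies*
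$$\big|\mathbb E[h\cdot(3F-1)]\big|\le2^{-D}\qquad\text{and}\qquad\mathbb P(h\ne F)\ge\tfrac13-2^{-D}.$$

The smallest permitted $D$ gives the following.

**Corollary 1 (Unrestricted $k$).** *Let $F_n:=F_{n,\lceil\log_2n\rceil}$. Then*
$$\mathrm{kNN}(F_n)=\Omega\big(n^{3/2}/\log^{15}n\big).$$

**Remark 2.** There is no condition on $k$ or on the magnitude or precision of any coefficient. We have not optimized the constants or the power of the logarithm.

## 4 Matching Upper Bound

Slightly above the size in Theorem 1, an ordinary $k$-NN classifier computes the target almost everywhere.

**Theorem 2 ($k$-NN Upper Bound).** *For all sufficiently large $n$, some Euclidean rule $h$ of size at most $6n^{3/2}\sqrt D$ satisfies $\mathbb P(h\ne F_{n,D})\le2^{-D}$. Moreover, $\mathrm{kNN}(F_{n,D})=O(n^2)$.*

**Remark 3.** For every error level between $1/n$ and $1/3-2/n$, the number of prototypes needed for $F_n$ is thus $\widetilde\Theta(n^{3/2})$. For exact computation, a gap between $n^{3/2}$ and $n^2$ remains.

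**Remark 4.** Lemma 7 below simulates any symmetric function of $r$ threshold gates with $8r+2$ prototypes, given one unused variable. A lower bound of $n^{3/2+\eta}$ prototypes for a target with an unused variable would therefore give a gate lower bound of the same order for these circuits. We know of no such bound for any polynomial-time function.

## 5 Networks and Ensembles

**Definition 3 (Two-Layer Network).** A *network with $r$ hidden units* is a function
$$1\Big[v_0(x)+\sum_{j=1}^rv_j(x)\,1[g_j(x)<0]\ge0\Big],$$
where all $g_j$ and $v_j$ are affine.

A constant $v_j$ gives a threshold unit, and a multiple of $g_j$ gives a ReLU unit.

**Theorem 3 (Networks and Ensembles).** *Fix $0<\eta\le1/2$, let $n$ be sufficiently large depending on $\eta$, and put $D=\lceil n^{\eta/16}\rceil$ and $F=F_{n,D}$. Let $\mathcal H$ consist of all rules of size at most $n^{3/2-\eta}$ and all networks with at most $n^{3/2-\eta}$ hidden units. Then both conclusions of Theorem 1 hold for every $h\in\mathcal H$. If $F=1[h_1+\dots+h_E\ge\tau]$ with $h_1,\dots,h_E\in\mathcal H$, then $E\ge2^{D-2}$.*

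**Remark 5.** In particular, no majority vote of polynomially many such classifiers computes $F$, even if each member has its own $k$ and its own metric of the kinds in Remark 1.

## 6 Proofs

### 6.1 Proof of Theorem 1

We take $c\le1$ and $n$ sufficiently large. The following consequences of the definitions are used throughout:
$$n\le2^D,\quad m\le n^{3/2}\le2^{3D/2},\quad D^2\le b\le112D^3,\quad q\ge\frac n{4b},\quad LB>\frac n6,\quad B\ge200.$$

We first bound the number of faces of a cube that an affine subspace can cross. Let $M\in\mathbb R^{D\times N}$ and $\gamma\in\mathbb R^D$, and write $M_S$ for the submatrix with columns in $S$. A *crossing* of the system $My=\gamma$ is a pair $(S,x)$, with $|S|=D$ and $x\in\{\pm1\}^{[N]\setminus S}$, such that $M_S$ is invertible and the solution $y$ that agrees with $x$ outside $S$ has $y_S\in(-1,1)^S$.

**Lemma 1 (Slicing).** *If $D\le N\le n$, the number of crossings is at most $2^{N-D}\big(4\sqrt{nD\ln n}\big)^D$.*

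*Proof.* Let $\Pi_t$ be the solution set of the first $t$ equations. Crossings persist under small perturbations of $(M,\gamma)$, so we may assume the following for every $t\le D$.

1. Every $t\times t$ submatrix of the first $t$ rows is invertible.
2. No point of $\Pi_t$ has more than $N-t$ coordinates equal to $\pm1$.

Call the crossings of the first $t$ equations *$t$-crossings*, and identify each with its point $y$. Let $V_t$ be their number, so $V_0=2^N$.

Fix $t<D$. By (1), $\Pi_t$ meets the affine hull of each $(t+1)$-dimensional face of $[-1,1]^N$ in a line. If this line meets the face, then by (2) the extreme points of the intersection are $t$-crossings. Conversely, start at a $t$-crossing $(S,x)$ and take $i\notin S$. We can move $y_i$ into $(-1,1)$ and adjust $y_S$ so as to remain in $\Pi_t$ and in the cube. The intersections are therefore nondegenerate segments. They form a graph on the $t$-crossings in which $(S,x)$ has one edge for each $i\notin S$.

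Let $g(y):=(My-\gamma)_{t+1}$. Along the edge just described, the derivative of $g$ with respect to $y_i$ is a Schur complement. It is nonzero by (1), and it depends on $(S,i)$ but not on $x$. Orient all edges toward increasing $g$. Since $y_i$ moves in direction $-x_i$,
$$\operatorname{outdeg}(S,x)-\operatorname{indeg}(S,x)=\sum_{i\notin S}\sigma_{S,i}\,x_i$$
for signs $\sigma_{S,i}$ that do not depend on $x$.

By (2), $g$ vanishes at no vertex of the graph, and the $(t+1)$-crossings correspond bijectively to the edges on which $g$ changes sign. Summing the displayed difference over the vertices with $g<0$ counts exactly these edges. That sum therefore equals $V_{t+1}$.

Put $\tau:=\sqrt{2nD\ln n}$. By Hoeffding's inequality, for each $S$ the difference exceeds $\tau$ for at most $2^{N-t}n^{-D}$ vectors $x$. It never exceeds $n$, and there are at most $n^t$ sets $S$. Hence
$$V_{t+1}\le\tau V_t+2^{N-t}n^{t+1-D}\le\tau V_t+2^{N-t}.$$
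Induction gives $V_t\le2^{N-t}(2\tau+2)^t$, and $2\tau+2\le4\sqrt{nD\ln n}$. ∎

The next lemma allows the subspace to pass near a face without meeting it.

**Lemma 2.** *Let $D\le N\le n$, let $K$ be a positive integer, and let $x$ be uniform on $\{\pm1\}^N$. Summing over the $D$-element sets $S$ with $M_S$ invertible,*
$$\sum_S\mathbb P\big(\|M_S^{-1}(Mx-\gamma)\|_\infty\le K\big)\le\big(16(K+2)\sqrt{nD\ln n}\big)^D.$$

*Proof.* Fix $S$. Let $\alpha_i$ be the $i$-th column of $M_S^{-1}M$, and put $W:=\sum_{i\notin S}x_i\alpha_i$. Since $M_S^{-1}Mx=x_S+W$, the event forces $W$ into a fixed axis-parallel cube of side $2(K+1)$.

Let $\psi(y):=\prod_{a=1}^D(1-|y_a|/2)_+$. On that cube, $(K+2)^D$ translates of $\psi$ sum to one. The probability of the event is thus at most $(K+2)^D\sup_u\mathbb E\,\psi(W-u)$.

The triangle function is a characteristic function, so $\psi(y)=\mathbb E_\zeta e^{\mathrm i\langle\zeta,y\rangle}$ for some random vector $\zeta$. Let $J\subseteq[N]$ contain each index independently with probability $1/4$. Using $|\cos a|\le\frac12(1+\cos^2a)=\frac34+\frac14\cos2a$, we get
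$$\begin{aligned}
\mathbb E\,\psi(W-u)&\le\mathbb E_\zeta\prod_{i\notin S}|\cos\langle\zeta,\alpha_i\rangle|
\le\mathbb E_\zeta\prod_{i\notin S}\Big(\tfrac34+\tfrac14\cos2\langle\zeta,\alpha_i\rangle\Big)\\
&=\mathbb E\,\psi\Big(2\sum_{i\in J\setminus S}x_i\alpha_i\Big)
\le\mathbb P\Big(\Big\|\sum_{i\in J\setminus S}x_i\alpha_i\Big\|_\infty<1\Big).
\end{aligned}$$
The last event is independent of $\{S\subseteq J\}$, which has probability $4^{-D}$. When both occur, $(S,x_{J\setminus S})$ is a crossing of $M_Jy=0$. Applying Lemma 1 conditionally on $J$, the last probabilities sum over $S$ to at most $4^D(4\sqrt{nD\ln n})^D$. ∎

We now introduce the restriction. Let $x\in\{\pm1\}^{bq}$ be the block variables. Independently of $x$, let $I$ contain one uniformly chosen coordinate from each block. Let $Q$ be the subcube through $x$ whose free coordinates are $I$.

On $Q$, each block product equals the free variable of that block up to a fixed sign. We therefore use $z\in\{\pm1\}^b$ as coordinates on $Q$. Affine functions of $x$ restrict to affine functions of $z$, and given $Q$, the point $z$ is uniform.

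**Definition 4 (Leading Set).** Let $(g_j)$ be a finite list of affine functions on $\mathbb R^b$, with gradients $w_j$, that do not vanish on $\{\pm1\}^b$. At $z\in\{\pm1\}^b$ put
$$u_j:=2\sqrt b\;w_j/g_j(z).$$
An index set $T$ is *spread* at $z$ if each $u_j$ with $j\in T$ is at distance at least $1$ from the span of the other vectors indexed by $T$. The *leading set* at $z$ is the set $T$ with $|T|\le D$ that maximizes the $|T|$-dimensional volume of the parallelepiped spanned by $(u_j)_{j\in T}$. The empty set has volume $1$, and ties are broken lexicographically.

Adding a vector multiplies the volume by its distance from the current span. Maximality thus gives two facts.

- **(a)** The leading set is spread.
- **(b)** If the leading set $T$ has $|T|<D$, then every $u_j$ in the list is within distance $1$ of the span of $(u_{j'})_{j'\in T}$.

**Lemma 3.** *Fix $D$ affine functions of $x$ that do not vanish on the cube. The probability that their restrictions to $Q$ are spread at $z$ is at most $\epsilon^D$, where $\epsilon:=256\,b^2D^2/\sqrt n$.*

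*Proof.* Write the vector of these functions as $Mx-\gamma$, and suppose they are spread. Then the $u_j$ are linearly independent, and the dual basis $(u_j^*)$ of their span has $|u_j^*|\le1$. The vector $\delta:=2\sqrt b\sum_ju_j^*$ satisfies $\langle w_j,\delta\rangle=g_j(z)$ for all $j$, and $\|\delta\|_1\le\sqrt b\,|\delta|\le2bD$.

Up to column signs, the $w_j$ are the rows of $M_I$. So $M_I$ has rank $D$, and $M_I\delta'=Mx-\gamma$ has a solution of $\ell_1$ norm at most $2bD$. Among the solutions of least $\ell_1$ norm, one of minimal support uses linearly independent columns. Extending these to a basis gives $S\subseteq I$ with
$$\|M_S^{-1}(Mx-\gamma)\|_\infty\le2bD.$$
For fixed $S$, this inequality depends only on $x$, while $\mathbb P(S\subseteq I)\le q^{-D}$. By Lemma 2, the probability in question is at most $\big(16(2bD+2)\sqrt{nD\ln n}/q\big)^D\le\epsilon^D$. ∎

Next we define the pieces into which a restricted rule will be cut. This family does not depend on the rule or on $\theta$.

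**Definition 5 (Simple Sets).** A subset of $\{\pm1\}^b$ is *$s$-simple* if it equals $A_1\cap A_2\cap A_3$, where:

- $A_1$ is the set on which at most $s$ affine functions have prescribed signs in $\{-,0,+\}$;
- $A_2$ is the set on which a list of at most $s$ nonvanishing affine functions has a prescribed leading set;
- for some $0\le k'\le r\le s$ and affine functions $g_j,v_j$,
$$A_3=\Big\{z:\ \sum_{j=1}^r1[g_j(z)<0]=k',\quad v_0(z)+\sum_{j=1}^rv_j(z)1[g_j(z)<0]\ge0\Big\}.$$

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, for $1\le s<n$, there are at most $\exp(C_0sb^2)$ sets that are $s$-simple.*

*Proof.* We use the following form of the bound of Warren (1968) and Pollack and Roy (1993): $P$ real polynomials of degree at most $d$ in $p$ variables take at most $(50dP)^p$ sign patterns in $\{-,0,+\}^P$.

The $2^b$ values of an affine function are linear in its $b+1$ coefficients, so it has $e^{O(b^2)}$ possible sign patterns on $\{\pm1\}^b$. This leaves $e^{O(sb^2)}$ choices for $A_1$.

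For $A_3$, first choose $r$, $k'$ and the sign patterns of the $g_j$. The total vote at each $z$ is then linear in the at most $(s+1)(b+1)$ coefficients of the $v_j$. Again there are $e^{O(sb^2)}$ choices.

For $A_2$, the squared volume associated with $T$ at $z$ is
$$(4b)^{|T|}\det\big(\langle w_j,w_{j'}\rangle\big)_{j,j'\in T}\Big/\prod_{j\in T}g_j(z)^2.$$
After clearing denominators, each comparison of two volumes is the sign of a polynomial of degree at most $4D$ in at most $s(b+1)$ coefficients. There are at most $2^b(s+1)^{2D}\le2^{3b}$ comparisons, and their signs determine the leading set at every $z$. Together with the length of the list and the prescribed set, this gives $e^{O(sb^2)}$ choices. ∎

From now on, fix
$$s:=\Big\lfloor\frac n{2400\,C_0b^2}\Big\rfloor,\qquad\rho:=\Big\lfloor\frac D{32\epsilon}\Big\rfloor.$$
Since $D\le n^{1/30}$, for large $n$ we have $1\le\rho\le\sqrt n\le s<n$ and $D\le s$. Also $\rho s=\Omega(n^{3/2}/(b^4D))=\Omega(n^{3/2}/D^{13})$. We choose the constant $c$ of Theorem 1 small enough that
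$$\rho s\ge2D^2m.\tag{$*$}$$

**Lemma 5 (Restriction Lemma).** *Let $h$ be a rule of size $m$ in the block variables. One can attach to every subcube $Q$ at most $2^{6D^2}$ disjoint $s$-simple sets, on each of which $h=1$, such that*
$$\mathbb P\big(h(x)=1\text{ and }z\text{ lies in no set attached to }Q\big)\le2\cdot4^{-D}.$$

*Proof.* Adding a tiny positive multiple of $j$ to $\ell_j$ makes all scores distinct at every input and does not change $h$. For an index $i$, write $g_j:=\ell_j-\ell_i$ for $j\ne i$. These functions do not vanish on the cube.

*Step 1: most comparisons lie near a small subspace.* Let $R\subseteq[m]$ be the set of values of $\rho$ independent uniform draws. Given $(x,I)$, let $i$ be the index of the $k$-th smallest score at $x$, and form the vectors $u_j$ of Definition 4 on $Q$. For $T\subseteq[m]\setminus\{i\}$ put
$$O(T):=\big\{j\ne i:\ \operatorname{dist}\big(u_j,\operatorname{span}(u_{j'}:j'\in T)\big)>1\big\}.$$
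Let $T^*$ be the leading set of $(g_j)_{j\in R\setminus\{i\}}$ at $z$. Call the point $z$ of $Q$ *regular* if $|T^*|<D$ and $|O(T^*)|\le s$. There are two ways to be irregular.

First, suppose $|T^*|=D$. By (a), $R$ contains a spread set of size $D$ for some index $i$. A fixed set of size $D$ lies in $R$ with probability at most $(\rho/m)^D$, independently of $(x,I)$. By Lemma 3 and a union bound over all $i$ and all such sets, this case has probability at most
$$m\cdot\frac{m^D}{D!}\Big(\frac\rho m\Big)^D\epsilon^D\le2^{3D/2}\Big(\frac e{32}\Big)^D\le4^{-D}.$$

Second, suppose $|T^*|<D$ and $|O(T^*)|>s$. By (b), $R$ misses $O(T^*)$. Condition on $(x,I)$, which determines $i$ and all the sets $O(T)$. There are at most $m^{D-1}$ sets $T$ with $|T|<D$, and $R$ misses a given set of more than $s$ indices with probability at most $e^{-\rho s/m}$. By $(*)$, this case has probability at most $2^{3D^2/2}e^{-2D^2}\le4^{-D}$.

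By averaging, we fix $R$ so that the point is irregular with probability at most $2\cdot4^{-D}$.

*Step 2: cutting the subspace into simplices.* Fix $Q$, an index $i$, and a set $T\subseteq[m]\setminus\{i\}$ with $|T|<D$. Let $V$ be the span of the gradients $(w_j)_{j\in T}$, let $d\le D-1$ be its dimension, and let $\pi$ be the orthogonal projection onto it. Put $\kappa_j:=\sqrt b\operatorname{dist}(w_j,V)$. Since $|z|=\sqrt b$,
$$|g_j(z)-g_j(\pi z)|\le\kappa_j\qquad\text{for all }z\in\{\pm1\}^b.\tag{$**$}$$

Take a $d$-dimensional box in $V$ containing all the points $\pi z$. Cut it by the hyperplanes $\{g_j=\pm\kappa_j\}$, for those $g_j$ that are not constant on $V$. Including the walls of the box, there are $H\le2m+2D<4^D$ hyperplanes. The barycentric subdivision of the resulting polytopal complex partitions the box into relatively open simplices, one for each chain of faces. On each simplex, all the functions $g_j\pm\kappa_j$ have constant sign.

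The complex has at most $(H+1)^d$ full-dimensional cells, and each face has at most $H$ facets. So there are at most $(H+1)^{2d}$ maximal chains, and at most $2^{d+1}(H+1)^{2d}\le2^{4D^2}$ simplices.

Call $j$ *undecided* on a simplex $\Delta$ if $|g_j|<\kappa_j$ there. Otherwise $g_j\ge\kappa_j$ throughout $\Delta$, or $g_j\le-\kappa_j$ throughout $\Delta$. In that case, $(**)$ and $g_j(z)\ne0$ show that $g_j(z)$ has the same sign for all $z$ with $\pi z\in\Delta$. If $j$ is undecided and $\pi z\in\Delta$, then $|g_j(z)|<2\kappa_j$, so that $\operatorname{dist}(u_j,V)=2\kappa_j/|g_j(z)|>1$.

*Step 3: the pieces are simple.* Consider the points $z$ of $Q$ with $h=1$ and $|T^*|<D$. Group them by the triple $(i,T,\Delta)$, where $i$ is the $k$-th neighbor, $T=T^*$, and $\Delta$ is the simplex for $(i,T)$ that contains $\pi z$. This gives at most $m^D2^{4D^2}\le2^{6D^2}$ disjoint groups. Attach to $Q$ the groups that contain a regular point. They cover all regular points with $h=1$, so it remains to show that they are simple.

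Take such a group. By Step 2, every index undecided on $\Delta$ belongs to $O(T)$ at a regular point of the group. Hence at most $s$ indices are undecided. The group is defined by three conditions.

1. *The point $\pi z$ lies in $\Delta$.* Extend $\Delta$ to a full-dimensional simplex in $V$ and use barycentric coordinates. The condition then prescribes the signs of $d+1\le s$ affine functions of $z$, as in $A_1$.

2. *The list $(g_j)_{j\in R\setminus\{i\}}$ has leading set $T$.* Since $|R|\le\rho\le s$, this has the form $A_2$.

3. *The $k$-th neighbor is $i$, and $h=1$.* This says that exactly $k-1$ of the $g_j(z)$ are negative and that $v_i(z)+\sum_{j\ne i}v_j(z)1[g_j(z)<0]\ge0$. Under the first condition, only the undecided signs vary. Subtract the number of decided negative indices from $k-1$ to get $k'$, and add their votes to $v_i$ to get $v_0$. The condition then has the form $A_3$. ∎

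The last lemma shows that the target is balanced on any fixed set, except with probability $e^{-\Omega(n)}$. Let $\omega$ be a primitive cube root of unity.

**Lemma 6.** *For every fixed $A\subseteq\{\pm1\}^b$,*
$$\mathbb P_\theta\Big(\big|\mathbb E_z[1_A(z)\,\omega^{\Sigma(\theta,z)}]\big|>2^{-8D^2}\Big)\le e^{-n/1200}.$$

*Proof.* Write $z=(z_1,\dots,z_L)$ with $z_t\in\{\pm1\}^\lambda$. Then $\omega^\Sigma=\prod_t\xi_t(z_t)$, where $\xi_t$ depends only on $\theta_t:=(\theta_{t,U})_U$. Put $f_0:=1_A$ and
$$f_t(z_{t+1},\dots,z_L):=\frac1B\sum_{y\in\{\pm1\}^\lambda}\xi_t(y)\,f_{t-1}(y,z_{t+1},\dots,z_L).$$
We must bound the number $|f_L|$. Let $\|\cdot\|$ be the $L_2$ norm for the uniform measure. By Cauchy–Schwarz, $\|f_t\|\le\|f_{t-1}\|\le1$. Say that step $t$ *fails* if $\|f_t\|>0.9\|f_{t-1}\|$.

Condition on $\theta_1,\dots,\theta_{t-1}$. We may assume $f_{t-1}\ne0$. Suppose for the moment that $\theta_t$ is uniform on $\mathbb F_3^B$. The Hadamard matrix $(\prod_{a\in U}y_a)_{y,U}$ is invertible modulo $3$, so the $\xi_t(y)$ are independent uniform cube roots of unity. Therefore
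$$\mathbb E\|f_t\|\le\|f_{t-1}\|/\sqrt B\le0.1\|f_{t-1}\|.$$
Changing $\xi_t(y)$ changes $\|f_t\|$ by at most $\sqrt3\,\|f_{t-1}(y,\cdot)\|/B$. The squares of these bounds sum to $3\|f_{t-1}\|^2/B$. By the bounded differences inequality (McDiarmid 1989), step $t$ fails with probability at most $\exp(-2(0.8)^2B/3)$.

The true law of $\theta_t$, uniform on $\{\pm1\}^B$, has density at most $(3/2)^B$ with respect to the uniform law on $\mathbb F_3^B$. Since $2(0.8)^2/3-\ln(3/2)>1/50$, the true conditional failure probability is at most $e^{-B/50}$.

It follows that at least $L/2$ steps fail with probability at most $2^Le^{-BL/100}\le e^{-BL/200}\le e^{-n/1200}$. Otherwise $|f_L|\le0.9^{56D^2}\le2^{-8D^2}$, because $0.9^7<1/2$. ∎

*Proof of Theorem 1.* By Lemma 4 and the choice of $s$, at most $e^{n/2400}$ sets are $s$-simple. By Lemma 6 and a union bound, with probability at least $1-e^{-n/2400}$ over $\theta$,
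$$\big|\mathbb E_z[1_A\,\omega^\Sigma]\big|\le2^{-8D^2}\qquad\text{for all $s$-simple }A.$$
Fix such a $\theta$ and any values of the unused variables. Then $h$ becomes a rule of size $m$ in the block variables. On every subcube $Q$, the sum $\Sigma$ is the same function $\Sigma(\theta,z)$. Lemma 5 therefore gives
$$\big|\mathbb E_x[h\,\omega^\Sigma]\big|\le2^{6D^2}\cdot2^{-8D^2}+2\cdot4^{-D}.$$
Averaging over the fixed variables, for large $n$,
$$\big|\mathbb E[h\,\omega^\Sigma]\big|\le2^{-2D^2}+2\cdot4^{-D}+e^{-n/2400}\le2^{-D-1}.$$
Since $3F-1=2\operatorname{Re}\omega^\Sigma$, the first claim follows.

The constant $1$ is a rule of size one, so $|\mathbb E[3F-1]|\le2^{-D}$ as well. Hence
$$\mathbb P(h\ne F)=\tfrac13+\tfrac13\mathbb E[3F-1]+\tfrac13\mathbb E[h]-\tfrac23\mathbb E[h(3F-1)]\ge\tfrac13-2^{-D}.\qquad∎$$

### 6.2 Proof of Theorem 2

DiCicco, Podolskii and Reichman (2024) simulate depth-two circuits by $k$-NN representations. We need a version of such a simulation with linear size.

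**Lemma 7.** *Let $f=\phi\big(\sum_{j=1}^r1[g_j<0]\big)$, where $\phi$ takes values in $\{0,1\}$ and the affine functions $g_j$ do not involve the variable $x_0$. Then $\mathrm{kNN}(f)\le8r+2$.*

*Proof.* Shift and scale each $g_j$ so that $|g_j|\ge1$ on the cube, without changing $\{g_j<0\}$. Use $g_j$ as a score twice, with labels $+1$ and $-1$. Add $2r+1$ increasing constant scores in $(-1,1)$, and take $k=2r+1$.

If $C$ of the $g_j$ are negative, then $N_k$ consists of their $2C$ copies, whose labels cancel, and the first $2(r-C)+1$ constant scores. Label the constant scores so that, for $0\le u\le r$, the first $2u+1$ labels sum to $2\phi(r-u)-1$. This is possible because these sums lie in $\{\pm1\}$, so consecutive ones differ by $-2$, $0$ or $2$. The resulting rule has size $4r+1$, computes $f$, and has no tie after position $k$.

To make it Euclidean, replace each score $\langle w,x\rangle+a$ by the two linear forms
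$$\langle w,x\rangle+\sigma(a-\Lambda)x_0,\qquad\sigma=\pm1,$$
each with the original label. For large $\Lambda$, the forms with $\sigma=x_0$ lie below all the others and keep their original order.

Finally, represent each linear form $\langle w',x\rangle$ by the prototype $-\beta w'/2$. Its squared distance to $x$ is $n+\beta\langle w',x\rangle+O(\beta^2)$, so a small $\beta>0$ preserves all strict comparisons. A further small perturbation makes the prototypes distinct. ∎

*Proof of Theorem 2.* The sum $\Sigma$ has at most $n/3$ monomials, each a product of distinct input variables. Each monomial is determined by the sum $Y$ of its variables. Put $w:=\lceil2\sqrt{nD}\rceil$. By Hoeffding's inequality, all these sums lie in $[-w,w]$ except with probability at most $(2n/3)e^{-2D}\le2^{-D}$.

In this range $Y$ takes at most $w+1$ values, along which the monomial alternates in sign. Use a gate $1[Y>a]$ at each upward step and a gate $1[Y<a]$ at each downward step. The sum of these gates equals the indicator that the monomial is $1$, plus a constant.

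Thus, outside the exceptional event, $F_{n,D}$ is a function of the number of active gates among $r\le nw/3$. Lemma 7, with an unused variable as $x_0$, gives size $8r+2\le6n^{3/2}\sqrt D$. Taking $w=n$ instead gives an exact representation of size $O(n^2)$. ∎

### 6.3 Proof of Theorem 3

*Proof of Theorem 3.* Consider a network with $r$ hidden units. Shift each $g_j$ so that it does not vanish on the cube, without changing $\{g_j<0\}$. Use $g_j$ as a score with vote $v_j$. Add $r$ zero scores with zero votes, and one very low constant score with vote $v_0$. With $k=r+1$, this rule of size $2r+1$ computes the network.

For large $n$, we have $\log_2n\le D\le n^{1/30}$ and $2n^{3/2-\eta}+1\le c\,n^{3/2}/D^{15}$. So Theorem 1 applies to every member of $\mathcal H$.

For ensembles we use the discriminator argument of Hajnal et al. (1993). Since $F$ is not constant, we may take $\tau\in\{1,\dots,E\}$. At every input,
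$$\Big(\sum_{e=1}^Eh_e-\tau+\tfrac12\Big)(3F-1)\ge\tfrac12.$$
Take expectations and apply Theorem 1 to each $h_e$ and to the constant $1$. This gives $1/2\le2E\cdot2^{-D}$. ∎

**Conclusion:** An explicit target needs $\widetilde\Omega(n^{3/2})$ prototypes for every $k$, and this is the right order for approximating it. Whether some polynomial-time target needs a larger power of $n$, or superpolynomially many prototypes, remains open.
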